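# Auctioning Renewable Generation with a Penalty for Shortfall and No Risk of Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable generator that sells its output a day ahead and compensates buyers for every shortfall can run out of money, even if each auction is budget balanced in expectation. We determine how much welfare must be given up over $T$ days if the generator starts with collateral $B>0$, must stay solvent on every sample path, and may never leave a truthful buyer with a loss. Buyers are risk neutral with bounded linear values and shortfall costs, and forecasts are correct.

For fixed $B$ and truthfulness within each day, the optimal worst-case total loss under regular forecasts is $\Theta(\ln T)$ when shortfall costs are known and $\Theta(\sqrt T/\ln T)$ when they are private. Under arbitrary forecasts it is $(1+o(1))\sqrt{(T\ln T)/2}$ in both cases, which is $\sqrt2$ times the loss without incentive constraints. If truthfulness must hold for buyers who plan across days, the loss is linear in $T$. For $B\ge1$ and large $T$, the optimal loss per day is then $e^{-\Theta(B)}$ under regular forecasts and $\Theta(1/B)$ under arbitrary ones.

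## I. Introduction

Wind and solar power are sold before anyone knows how much will be produced. One way to attract buyers to such a product is to insure them. Dakhil and Gupta [1] designed an auction of this kind, in which a generator contracts with load serving entities (LSEs) and pays a penalty for each unit it fails to deliver. Their auction is efficient and truthful, and it protects every buyer from loss. Its budget is balanced only in expectation. The authors point this out and appeal to the average over many runs.

An average does not protect a generator with finite funds. With a single LSE, the price in [1] equals the expected compensation. When that auction is repeated, the generator's cash is a random walk with mean zero, and any collateral is eventually exhausted. Nor can the difficulty be removed within one day. If nothing is generated, a contract destroys value and someone must bear the loss. The generator therefore has to build a fund, and the markups and rationing that build it cost welfare.

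In this paper, we find that cost. We require solvency and protection of the buyers on every sample path, and we measure welfare against the efficient auction of a generator with unlimited funds. The table gives the optimal worst-case loss, summed over $T$ days. Regular forecasts, defined in Section II, include truncated Weibull distributions.

| Incentive requirement | Regular forecasts | Arbitrary forecasts |
|---|---|---|
| None | $O(1)$ | $\sim\frac12\sqrt{T\ln T}$ |
| Truthful within days, known penalties | $\Theta(\ln T)$ | $\sim\frac1{\sqrt2}\sqrt{T\ln T}$ |
| Truthful within days, private penalties | $\Theta(\sqrt T/\ln T)$ | $\sim\frac1{\sqrt2}\sqrt{T\ln T}$ |
| Truthful across days, known or private penalties | $Te^{-\Theta(B)}$ | $\Theta(T/B)$ |

In the first three rows, $B>0$ is fixed and $T\to\infty$. In the last row, $B\ge1$ and $T\ge10^8B^2$.

If buyers consider one day at a time, as visiting electric vehicles do, then any positive collateral makes the market safe and efficient in the limit. With known penalties and regular forecasts, it essentially suffices to clear the auction of [1] with the penalties multiplied by $1+2/R$, where $R$ is the current fund. If buyers plan across days, retained earnings cannot replace collateral, and a positive loss per day remains forever.

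### A. Prior Work

*Balancing the budget in every scenario:* Zakeri et al. [2] obtain revenue adequacy in every scenario and cost recovery in expectation. Kazempour, Pinson and Hobbs [3] obtain both in every scenario at the expense of efficiency. These works treat one market clearing with price-taking participants. Dahlin and Jain [4] extend truthful sale of random power to private shortfall costs, without addressing budget balance. Selling supply in layers of decreasing reliability goes back to Chao and Wilson [5].

*Carrying money across periods:* Bernasconi et al. [6] study repeated bilateral trade with a cumulative budget constraint. There, deficits are subsidies chosen by the designer, and the difficulty is learning from limited feedback. Here, deficits come from insurance claims. Mirrokni et al. [7] use accounts of deferred utility in dynamic auctions, a device we borrow in Section VI.

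*Ruin and betting:* Reserve-dependent premiums and exponential martingales are classical in ruin theory [8], and logarithmic growth of capital is due to Kelly [9]. The $\sqrt{T\ln T}$ rate without incentives is a counterpart of known results on prediction with bounded loss and coin betting [10], [11]. We prove it for comparison. Our contribution is the last three rows of the table, in which the premiums must be raised from strategic buyers. The constructions use Clarke payments [12], insurance of bidders as in [1], [13], and mixtures of reserve prices as in robust pricing [14].

### B. Organization of the Paper

Section II formulates the problem, and Section III gives the allocation and prices for one day. Sections IV and V treat truthfulness within days, under regular and arbitrary forecasts. Section VI treats LSEs that plan ahead, and Section VII concludes. The longer proofs are in the appendices.

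## II. Problem Formulation

A generator with capacity one sells to $N$ LSEs on days $t=1,\dots,T$. We omit the day index when possible. The generation $w\in[0,1]$ has distribution function $F$, called the *forecast*, and is independent across days. LSE $i$ has value $c_i$ per contracted unit and cost $\pi_i$ per unit of shortfall, where $0\le c_i\le\pi_i\le1$. The values are private. The penalties $\pi_i$ are either *known*, as in [1], or *private*.

A *plan* consists of contracts $x\ge0$ and shortfalls $y(w)$ such that
$$|x|:=\sum_ix_i\le1,\qquad 0\le y(w)\le x,\qquad \sum_i(x_i-y_i(w))\le w .$$
Unlike [1], we bound the capacity and allow energy to be spilled while a contract is short. Define
$$L=\sum_i\pi_iy_i(w),\qquad \bar L=\mathbb EL,\qquad \zeta=L-\bar L,\qquad W=c\cdot x-\bar L .$$
Thus $L\in[0,|x|]$ is the total shortfall cost and $W$ is the expected welfare. Let $W^*\in[0,1]$ be the maximum of $W$ over all plans.

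An *instance* specifies the forecast and the parameters $(c,\pi)$ for every day. It is fixed in advance and revealed one day at a time. The *history* consists of past forecasts, bids, plans, generation and payments. Given the history and the day's forecast and bids, a *mechanism* chooses a plan and net payments $P_i(w)$, possibly at random. It may depend on $T$ and $B$. The realized utility of LSE $i$ and the generator's fund are
$$U_i=c_ix_i-\pi_iy_i(w)-P_i(w),\qquad R_1=B,\qquad R_{t+1}=R_t+\Delta_t,$$
where $\Delta_t=\sum_iP_i(w_t)$ is the generator's income on day $t$.

A forecast is *$\kappa$-regular*, for $\kappa\ge1$, if $F>0$ on $(0,1]$ and
$$(a/b)^{\kappa}\le F(a)/F(b)\le(a/b)^{1/\kappa}\qquad\text{for }0<a<b\le1 .$$
Equivalently, $F$ has a density $f$ with elasticity $zf(z)/F(z)$ in $[1/\kappa,\kappa]$. Every density bounded above and away from zero is regular for some $\kappa$. So is every Weibull distribution conditioned on $[0,1]$. In statements about regular forecasts, $\kappa$ is fixed and known.

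### A. Key Questions for the Auction Design

**Definition 1.** A mechanism is *admissible* if, for every instance and under truthful bidding, almost surely $U_i\ge0$ for every LSE on every day and $R_t\ge0$ for all $t\le T+1$.

**Definition 2.** A mechanism is *truthful within days* if, after every history and for all bids of the others, a truthful bid maximizes an LSE's expected utility on that day.

**Definition 3.** A mechanism is *truthful across days* if, for every instance and after every history, truthful bidding maximizes the expected sum of an LSE's remaining utilities when the others are truthful. The LSE may know the whole instance and adapt its bids to the history.

**Definition 4.** The *loss* of a mechanism on an instance is $\sum_t(W_t^*-\mathbb EW_t)$ under truthful bidding. Its loss on a class of instances is the supremum over that class.

Definition 2 applies the incentive requirement of [1] to each run. We seek the smallest loss of an admissible mechanism under each requirement.

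### B. Solution Approach

Each of our auctions maximizes welfare minus a charge that depends on the state of the fund. For truthfulness within days, we choose the charge so that lost welfare is matched by progress in a potential function of the fund. For truthfulness across days, we make future terms of trade a martingale, so that no bid can change their expectation.

## III. Allocation and Pricing for One Day

Regard the capacity as a continuum of *layers* $z\in[0,1]$. Layer $z$ is delivered if $w>z$, so it fails with probability $F(z)$. Any assignment of layers to LSEs defines a plan. The next lemma restates the allocation of [1] without restrictions on the bids.

**Lemma 1.** *Let $r,\theta\ge0$. The quantity $W-r|x|-\theta\bar L$ is maximized by giving each layer $z$ to an LSE with the largest $c_i-(1+\theta)\pi_iF(z)$, provided that this number exceeds $r$. In particular,*
$$W^*=\int_0^1v(z)\,dz,\qquad v(z):=\max_i\,(c_i-\pi_iF(z))^+ .$$

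**Proof:** For given $x$, serving the LSEs in decreasing order of $\pi_i$ minimizes $L$ for every $w$. This is an assignment of consecutive layers. Over assignments of layers, the objective is an integral, which the stated rule maximizes pointwise. ∎

Let the *size* of a plan be $s=|x|$. With known penalties, we may instead take $s=\bar L$. Let $C:[0,\bar s]\to[0,\infty)$ be continuous and convex with $C(0)=0$.

The *auction with charge $C$* selects a plan maximizing $W-C(s)$ subject to $s\le\bar s$, according to the bids. Let $S$ be the maximum, let $S_{-i}$ be the maximum with $x_i=0$, and put $u_i=S-S_{-i}\ge0$. LSE $i$ pays $c_ix_i-u_i$ a day ahead and receives the penalty $\pi_iy_i(w)$ in real time.

**Lemma 2.** *In this auction, truthful bidding is a dominant strategy and gives LSE $i$ the utility $u_i$ for every $w$. Moreover, $\sum_iu_i\le W-C(s)$, and the generator's income satisfies*
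$$\Delta=W-\sum_iu_i-\zeta\ \ge\ C(s)-\zeta .$$

**Proof:** Under any bid, the expected utility of LSE $i$ is $W-C(s)-S_{-i}$, evaluated at the selected plan with its true parameters. A truthful bid maximizes this, and its realized utility is then $u_i$.

Let $W_i$ and $s_i$ be the contributions of LSE $i$ to $W$ and $s$. Cancelling its contract shows that
$$u_i\le W_i-[C(s)-C(s-s_i)].$$
For $s>0$, convexity makes the bracket at least $(s_i/s)C(s)$. For $s=0$ it vanishes. Summing over $i$ completes the proof. ∎

The auction with *reserve price* $r$ has charge $r|x|$. It loses at most $r$, since its plan satisfies $W-r|x|\ge W^*-r$. For linear charges we always use the plan of Lemma 1, breaking ties by index.

We may also *mix* auctions by adding their plans and payments with nonnegative weights. If the weights sum to at most one and do not depend on the day's bids, the mixture is feasible and truthful.

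We repeatedly use the following consequence of $X-\ln(1+X)=\int_0^X\frac{a}{1+a}\,da$. For $0\le\epsilon<1$ and $X\ge-\epsilon$,
$$\ln(1+X)\ge X-\frac{X^2}{2(1-\epsilon)}.\tag{1}$$

## IV. Daily Auctions under Regular Forecasts

Let $W_\theta$ and $\bar L_\theta$ belong to the plan of Lemma 1 with $r=0$. Loading the penalties by $\theta$ raises revenue of first order in $\theta$. Under a regular forecast, the welfare cost is of second order.

**Lemma 3.** *Let $F$ be $\kappa$-regular and $\Gamma=(1+\kappa)2^{\kappa+1}$. For all bids and all $\theta\in[0,1]$,*
$$W^*-W_\theta\le\Gamma\theta^2\bar L_\theta,\qquad W^*\le\Gamma\bar L_1,\qquad \bar L_0\le\kappa W^* .$$

**Proof:** See Appendix A. ∎

### A. Known Penalties

When the fund is $R$, the *loaded auction* sets
$$\theta=\min\{1,2/R\},\qquad \lambda=\min\{1,R/2\},$$
and runs the auction with charge $\theta\bar L$ at weight $\lambda$. It uses neither $T$ nor $\kappa$.

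**Theorem 4.** *Suppose that penalties are known and forecasts are $\kappa$-regular. The loaded auction is admissible and truthful within days, and its loss is at most $4\Gamma\ln(1+T/B)$.*

*For fixed $B$, every admissible mechanism that is truthful within days has loss $\Omega(\ln T)$, even with one LSE and uniform forecasts.*

**Proof:** Since $\lambda/R=\theta/2$, Lemma 2 gives
$$R_{t+1}/R_t\ge1+X,\qquad X=\tfrac\theta2(\theta\bar L_\theta-\zeta)\ge-\tfrac12 .$$
Hence the fund stays positive. Given the history, $\mathbb EX=\theta^2\bar L_\theta/2$ and
$$\mathbb EX^2\le\tfrac{\theta^2}4\,\mathbb EL^2\le\tfrac{\theta^2}4\bar L_\theta .$$
By (1), the expected increase of $\ln R$ is at least $\theta^2\bar L_\theta/4$.

The day's loss is at most $\Gamma\theta^2\bar L_\theta$. This follows from the first inequality of Lemma 3 if $R\ge2$, and from the second if $R<2$. The total loss is therefore at most $4\Gamma\,\mathbb E\ln(R_{T+1}/B)$, and $R_{T+1}\le B+T$.

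The lower bound is proved in Appendix B. ∎

### B. Private Penalties

A charge proportional to the penalty cannot be used when LSEs can understate that penalty. The next theorem shows that every substitute is far more expensive.

**Theorem 5.** *Suppose that penalties are private, forecasts are $\kappa$-regular and $B>0$ is fixed. The optimal loss among admissible mechanisms that are truthful within days is $\Theta(\sqrt T/\ln T)$. The lower bound holds with one LSE and uniform forecasts.*

**Proof:** The upper bound mixes reserve prices according to a power law whose exponent depends on the fund. See Appendix C for it, and Appendix B for the lower bound. ∎

In both theorems, the growth of the loss with $T$ is due to incentives.

**Lemma 6.** *Under $\kappa$-regular forecasts, a generator that observes the true parameters has an admissible mechanism with loss at most $32(1+\kappa)^2/B$.*

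**Proof:** Let $K=4(1+\kappa)$. Use the efficient plan at weight $\lambda=\min\{1,R/K\}$, and leave every LSE zero utility. Then
$$X=\Delta/R=(\lambda/R)(W^*-\zeta)\ge-1/K,$$
and Lemma 3 gives $\mathbb EX^2\le(\lambda/R)^2(1+\kappa)W^*$. Since $1/(1+X)\le1-X+2X^2$, the expected decrease of $1/R$ is at least $\lambda W^*/(2R^2)$.

Welfare is lost only when $R<K$, and this decrease is then at least $W^*/(2K^2)$. The total loss is thus at most $2K^2/B$. ∎

## V. Daily Auctions under Arbitrary Forecasts

Without regularity, a contract can carry a large risk and a very small surplus. We then use a charge that is quadratic in the quantity sold:
$$C(s)=\rho s+\beta s^2/Z,\qquad s=|x|\le\min\{1,\epsilon Z\}.\tag{2}$$
Here $\rho$ is a small reserve price, $\epsilon$ is a small constant, and $\beta=1/8+\epsilon$. The *working fund* $Z$ starts at $B$ and changes by $C(s)-\zeta$ each day. By Lemma 2, $Z_t\le R_t$. The quadratic term is approximately the largest risk premium that an investor with logarithmic utility and wealth $Z$ would ask for insuring $s$ units.

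**Theorem 7.** *Allow arbitrary forecasts, and let $\Lambda=\ln(\sqrt T/B)$. Let $T\to\infty$ with $\Lambda\to\infty$ and $\Lambda/T\to0$, where $B$ may depend on $T$.*

1. *Among admissible mechanisms that are truthful within days, the optimal loss is $(1+o(1))\sqrt{T\Lambda}$, whether penalties are known or private.*
2. *Among admissible mechanisms that observe the true parameters, it is $(1+o(1))\sqrt{T\Lambda/2}$.*

*Both lower bounds hold with one LSE, $\pi=1$, and $w$ uniform on $\{0,1\}$.*

**Proof:** See Appendices D and E. ∎

In particular, collateral as small as $e^{-o(T)}$ makes the loss per day vanish.

The upper bounds in Sections IV and V rest on inequalities for a single day. They remain valid when parameters and forecasts depend on the past, provided that $F_t$ is the conditional distribution of $w_t$.

## VI. LSEs that Plan across Days

An LSE with a stake in future auctions may want to overbid today in order to enlarge the fund. To remove this motive, the generator must limit how much its later offers benefit from earlier sales. This prevents it from growing out of its initial constraint.

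**Theorem 8.** *Consider admissible mechanisms that are truthful across days, with known or private penalties.*

1. *Under $\kappa$-regular forecasts, there is such a mechanism with loss at most $Te^{-B/\kappa}$. If $B\ge1$ and $T\ge65B$, every such mechanism has loss at least $Te^{-500B}$.*
2. *Under arbitrary forecasts, there is such a mechanism with loss at most $3T/B$. If $B\ge1$ and $T\ge10^8B^2$, every such mechanism has loss at least $10^{-9}T/B$.*

**Proof:** See Appendices F and G. The constants have not been optimized. ∎

Under regular forecasts, collateral $\kappa\ln T$ therefore keeps the total loss at most one, and collateral of order $\ln T$ is necessary for this. The mechanism in part 1 defers the LSEs' surplus to the last day. The mechanism in part 2 settles every day and is also truthful within days.

## VII. Conclusion

A generator can insure its buyers against shortfall with no possibility of default. We determined the order of the resulting welfare loss under both notions of truthfulness. For daily auctions under arbitrary forecasts, we also found its leading constant.

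The constructions stay solvent for every sequence of generation in $[0,1]$, so this guarantee survives a wrong forecast. The welfare and incentive statements assume correct forecasts and risk-neutral LSEs. The case of LSEs that discount the future lies between Definitions 2 and 3 and remains open.

## Appendix A: Proof of Lemma 3

The function $g(q)=\max_i(c_i-\pi_iq)^+$ is convex and piecewise linear, and it vanishes for $q\ge1$. Hence
$$g(q)=\sum_k\beta_k(r_k-q)^+\quad\text{for }q\ge0,$$
with $\beta_k>0$ and $r_k\in(0,1]$. For almost every $z$, the recipient of layer $z$ has value $\sum\beta_kr_k$ and penalty $\sum\beta_k$, both summed over the $k$ with $(1+\theta)F(z)<r_k$. All quantities in the lemma are thus linear in $(\beta_k)$, and it suffices to treat $g(q)=(r-q)^+$.

Define $a\le b$ by $F(b)=r$ and $F(a)=r/(1+\theta)$. Regularity gives
$$\bar L_\theta=\int_0^aF\ge\frac{aF(a)}{1+\kappa},\qquad \frac ba\le(1+\theta)^\kappa\le1+(2^\kappa-1)\theta .$$
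The first claim follows from
$$W^*-W_\theta=\int_a^b(r-F)\le(b-a)\theta F(a)\le2^\kappa\theta^2aF(a).$$
For $\theta=1$, we have $W^*\le br\le2^{\kappa+1}aF(a)$, which gives the second. Finally, $\bar L_0=\int_0^bF\le br/(1+1/\kappa)$ and $W^*=br-\bar L_0$, which give the third. ∎

## Appendix B: Lower Bounds in Theorems 4 and 5

### Common tools

We may draw the instance at random, since a lower bound on the average loss holds for some fixed instance. With one LSE, the generator's income is the realized welfare minus $U$. Admissibility gives $U\ge0$, so $-R_t\le\Delta_t\le cx-\pi y$.

We also use the envelope formula [15]. Suppose that type $\tau$ in an interval obtains $\tau V(\tau')-Q(\tau')$ by reporting $\tau'$, and that truthful reporting is optimal. Then the truthful expected utilities of types $\tau_1$ and $\tau_0$ differ by $\int_{\tau_0}^{\tau_1}V$.

Let $d_t$ and $\delta_t$ be the expected income and expected loss on day $t$, given the history before that day's parameters are drawn. Write $a^-=\max\{-a,0\}$.

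**Lemma 9.** *For an admissible mechanism, any $H>0$ and any interval $I$ of days,*
$$\sum_{t\in I}\mathbb E\big[e^{-R_t/H}(\Delta_t^-)^2\big]\le2H^2+2H\sum_{t\in I}\mathbb Ed_t^+ .$$

**Proof:** Since $e^{-a}\ge1-a+(a^-)^2/2$,
$$\mathbb Ee^{-R_{t+1}/H}-\mathbb Ee^{-R_t/H}\ge-\frac{\mathbb Ed_t^+}H+\frac{\mathbb E[e^{-R_t/H}(\Delta_t^-)^2]}{2H^2}.$$
The left sides sum to at most one. ∎

Now let $w$ be uniform on $[0,1]$. If $\pi=1$, then $y\ge(x-w)^+$ and $W^*=c^2/2$. Therefore
$$W^*-W\ge(x-c)^2/2,\qquad \Delta\le w-(1-c)x.\tag{3}$$
In each case below, the parameters are drawn independently every day.

### Known penalties

Let $\pi=1$, and let $c$ be uniform on $[0,1]$. Condition on the history. The envelope formula gives $\mathbb EU\ge\mathbb E[(1-c)x]$. Also, $\mathbb EW^*=1/6=\mathbb E[(1-c)c]$. By Cauchy–Schwarz and (3),
$$d_t\le\mathbb E[(1-c)(c-x)]\le\sqrt{\delta_t}.\tag{4}$$

### Private penalties

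Let $(c,\pi)=(\tau/2,\tau)$. With probability $1/2$, set $\tau=1$. Otherwise, draw $\tau$ with density $1/(\tau\ln T)$ on $[1/T,1]$.

Given the history, put $D(\tau)=1/8-\mathbb E[x/2-y\mid\tau]\ge0$. The loss at type $\tau$ is $\tau D(\tau)$, so
$$\delta_t\ge\frac1{2\ln T}\int_{1/T}^1D .$$
Type $\tau$ generates welfare at most $\tau/8$ and has expected utility at least $\int_{1/T}^\tau(1/8-D)$. Hence
$$d_t\le1/T+2\delta_t\ln T.\tag{5}$$

### Solvency requires income of order $\sqrt n$ in the first $n$ days

In both cases, the event that $\pi=1$ and $c\in[1/2,3/4]$ has probability at least $1/4$. On this event, (3) shows that $x<1/4$ loses at least $1/32$. It also shows that $x\ge1/4$ and $w\le1/32$ force $\Delta\le-1/32$. Thus, given the history,
$$\mathbb E(\Delta_t^-)^2\ge32^{-3}(1/4-32\delta_t).$$

Let $\mathcal E=\sum_{t\le T}\mathbb E\delta_t$ be the total loss, and let $D_n=\sum_{t\le n}\mathbb Ed_t^+$. Apply Lemma 9 to the first $n$ days with $H=B+D_n$. Jensen's inequality gives $\mathbb Ee^{-R_t/H}\ge1/e$, so
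$$32^{-3}\Big(\frac n{4e}-32\mathcal E\Big)\le4(B+D_n)^2 .$$
Consequently, there is an absolute constant $c_0>0$ such that
$$D_n\ge c_0\sqrt n-B\qquad\text{whenever }700\mathcal E\le n\le T.\tag{6}$$

For private penalties, either $\mathcal E>T/700$, or (5) and (6) give $1+2\mathcal E\ln T\ge c_0\sqrt T-B$. In both cases $\mathcal E=\Omega(\sqrt T/\ln T)$.

For known penalties, we may assume $\mathcal E\le\sqrt T$. For large $T$, (6) gives $D_n\ge c_0\sqrt n/2$ whenever $700\sqrt T\le n\le T$. Hardy's inequality and (4) yield
$$\sum_{n\le T}\Big(\frac{D_n}n\Big)^2\le4\sum_{t\le T}(\mathbb Ed_t^+)^2\le4\mathcal E .$$
The left side is $\Omega(\ln T)$. ∎

## Appendix C: Upper Bound in Theorem 5

**The mechanism.** For $T\ge4$, set $\rho=1/(\sqrt T\ln T)$, $J=\ln(1/\rho)\ge1$ and $K=8(1+\kappa)$. Let
$$h(\eta)=K\big(e^{\eta J}+J^2e^{J/2}\big).$$
Define $\eta=\eta(R)$ by $\int_0^\eta h=R$, with $\eta=1$ if $R\ge\int_0^1h$. Mix the auctions with reserve prices $r\in[\rho,1]$, using weights $\eta\rho^\eta r^{-\eta-1}dr$.

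The total weight is $\lambda=1-\rho^\eta\le\min\{1,\eta J\}$. The generator loses at most $\lambda$ in a day, and $\lambda<\eta KJ^2\le R$. Hence the mechanism is admissible and truthful within days.

**One day.** A layer of value $v$ stays unsold in the proportion $D(v)=\min\{1,(\rho/v)^\eta\}$. The day's loss is therefore
$$\delta=\int_0^1v(z)D(v(z))\,dz\ge e^{-\eta J}W^* .$$
By Lemma 2, $\Delta\ge P-\zeta$, where $\zeta$ refers to the mixed plan and
$$P=\int_0^1p(v(z))\,dz,\qquad p(v)=\int_\rho^{\max\{v,\rho\}}\eta\rho^\eta r^{-\eta}\,dr .$$
Direct integration shows that $(1/\eta-1)p(v)\ge vD(v)-\rho$. Hence
$$(1/\eta-1)P\ge\delta-\rho.\tag{7}$$

Also $P\le\lambda W^*$. Each auction in the mixture sells a subset of the efficient layers to their efficient recipients. Thus, for every $w$, the mixed shortfall cost is at most $\lambda$ times the efficient one. By Lemma 3,
$$\mathbb E(P-\zeta)^2\le\lambda^2(W^*+\bar L_0)\le(1+\kappa)\lambda^2e^{\eta J}\delta.\tag{8}$$

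**The potential.** Let
$$\Psi(R)=2\int_R^\infty\Big(\frac1{\eta(a)}-1\Big)da .$$
This function is nonnegative, nonincreasing and continuously differentiable. Its second derivative is $2/(\eta^2h(\eta))$ where $\eta<1$, and zero beyond.

The function $\eta(\cdot)$ has slope at most $1/(16J^2)$, so $\eta(R-\lambda)\ge\eta\,(1-1/(16J))$. It follows that $\Psi''\le4/(\eta^2h(\eta))$ throughout $[R-\lambda,\infty)$. By considering $\eta\ge1/2$ and $\eta<1/2$ separately, we also get
$$\lambda^2e^{\eta J}/\eta^2\le4h(\eta)/K .$$
Taylor's formula with (7) and (8) now gives
$$\mathbb E\Psi(R+\Delta)-\Psi(R)\le-2(\delta-\rho)+\frac{8(1+\kappa)}K\,\delta=2\rho-\delta .$$
The total loss is thus at most $2\rho T+\Psi(B)$.

For fixed $B$, we have $\ln(1/\eta(B))=O(J)$. Splitting the integral at $1/2$ gives
$$\Psi(B)=2\int_{\eta(B)}^1\frac{1-\eta}\eta\,h(\eta)\,d\eta=O\big(J^3e^{J/2}+e^J/J^2\big).$$
Both $\Psi(B)$ and $\rho T$ are $O(\sqrt T/\ln T)$. ∎

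## Appendix D: Upper Bounds in Theorem 7

Fix $\epsilon\in(0,1/8]$ and $\beta=1/8+\epsilon$. Our choices of $\rho$ will tend to zero, so assume $\rho\le\epsilon$. Write $\ell=s/Z\le\epsilon$.

We first analyze a working fund that changes by $Z\psi(\ell)-\zeta$ each day, where $\psi(\ell)$ is either $\rho\ell+\beta\ell^2$ or $2\beta\ell^2$. In both cases $0\le\psi(\ell)\le2\epsilon\ell$.

**Growth of the fund.** We have $|\zeta|\le s$ and $\mathbb E\zeta^2\le s^2/4$. Thus $Z$ stays positive. By (1), the conditional expected increase $G$ of $\ln Z$ satisfies
$$G\ge\psi(\ell)-\frac{(1/4+4\epsilon^2)\ell^2}{2(1-\epsilon)}\ge\psi(\ell)-\Big(\frac18+\frac\epsilon2\Big)\ell^2.\tag{9}$$

Expanding the square and using $s\le1$ gives
$$\mathbb EZ_{t+1}^2\le\mathbb EZ_t^2+2\rho\,\mathbb EZ_t+2 .$$
Hence $M=\max_{t\le T+1}(\mathbb EZ_t^2)^{1/2}$ satisfies $M^2\le B^2+2\rho TM+2T$. If $\rho=O(\sqrt{\Lambda/T})$, then $M=O(\sqrt{T\Lambda})$, and
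$$\sum_t\mathbb EG_t\le\ln(M/B)\le(1+o(1))\Lambda.\tag{10}$$

Let $\mathcal W(s)$ be the largest welfare among plans with $|x|\le s$. It is concave and nondecreasing, with $\mathcal W(0)=0$ and $\mathcal W(1)=W^*$.

**Truthful mechanism.** Use the charge (2), so that $\psi(\ell)=\rho\ell+\beta\ell^2$. By Lemma 2, the mechanism is admissible and truthful within days. By (9), $G\ge\rho\ell+\epsilon\ell^2/2$.

We claim that, for large $T$, the day's loss is at most $\rho+(2\beta/\rho)G$. There are three cases.

- If $s=1$, there is no loss.
- If $s<\min\{1,\epsilon Z\}$, the right derivative of $\mathcal W$ at $s$ is at most $C'(s)=\rho+2\beta\ell$. By concavity, this also bounds the loss.
- If $\ell=\epsilon$, then $(2\beta/\rho)G\ge\beta\epsilon^3/\rho\ge1$ for large $T$.

With $\rho=\sqrt{2\beta\Lambda/T}$, the claim and (10) bound the total loss by $(1+o(1))\sqrt{8\beta T\Lambda}$.

**No incentive constraints.** Select the plan maximizing $W-\beta s^2/Z$ under the same bound on $s$, and leave every LSE zero utility. Optimality and concavity give $W\ge2\beta\ell s$. We may therefore credit the working fund according to $\psi(\ell)=2\beta\ell^2$ and still have $Z_t\le R_t$. By (9), $G\ge\beta\ell^2$.

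In the second case above, the loss is now at most
$$2\beta\ell\le\rho+\beta^2\ell^2/\rho\le\rho+(\beta/\rho)G .$$
The final bound also holds in the other two cases for large $T$. With $\rho=\sqrt{\beta\Lambda/T}$, the total loss is at most $(1+o(1))\sqrt{4\beta T\Lambda}$.

Letting $\epsilon\to0$ proves both upper bounds. ∎

## Appendix E: Lower Bounds in Theorem 7

**The instance.** Take one LSE with $\pi=1$ and $c=1/2+\mu$. Let $w$ be uniform on $\{0,1\}$, and put $\sigma=2w-1$. Then $W^*=\mu$ and
$$\Delta\le x(\mu+\sigma/2)-U.\tag{11}$$
If $\mu\le1/6$, then $\Delta\le-x/3$ whenever $w=0$. Hence, given the history and $x$,
$$\mathbb E(\Delta^-)^2\ge x^2/18.\tag{12}$$

Fix $\epsilon\in(0,1/2)$, and let $\rho>0$ be specified below.

- For part 1, draw an independent standard exponential $\xi$ each day. Set $\mu=\rho(1+\min\{\xi,1/\epsilon\})$ and $\iota=\rho\,\mathbf 1\{\xi<1/\epsilon\}$.
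- For part 2, set $\mu=\rho$ and $\iota=0$.

In both cases, given the history,
$$\mathbb EU\ge\mathbb E[\iota x].\tag{13}$$
For part 1, this follows from the envelope formula, because $\mu$ has hazard rate $1/\rho$ below its largest value.

Put
$$\phi=\mu-(1-\epsilon)\iota,\qquad g=2\,\mathbb E\phi^2/(1-\epsilon)^3,$$
and choose $\rho$ so that $gT=(1-\epsilon)\Lambda$. The largest value $\bar\mu$ of $\mu$ is then $O(\sqrt{\Lambda/T})$, which tends to zero.

**The fund grows slowly.** We show that, for large $T$,
$$\mathbb ER_{t+1}^\epsilon\le e^{\epsilon g}\,\mathbb ER_t^\epsilon.\tag{14}$$
Condition on the history. If $R=0$, admissibility and (11) force $x=0$, and the fund stays at zero. Otherwise, define
$$\ell=x/R,\qquad X=\Delta/R,\qquad X_0=\ell(\mu+\sigma/2),\qquad V=X_0-X .$$
Then $X\ge-1$, and $V\ge U/R\ge0$ by (11).

Let $h(X)=X-((1+X)^\epsilon-1)/\epsilon$. This function is convex and nonnegative. On $[-1,\epsilon]$ it satisfies $h(X)\ge(1-\epsilon)^3X^2/2$ and $h'(X)\le\epsilon$. We distinguish two events.

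- On $\{\ell\le\epsilon\}$, convexity gives $h(X)\ge h(X_0)-\epsilon V$, and $\mathbb E[h(X_0)\mid\ell,\mu]\ge(1-\epsilon)^3\ell^2/8$.
- On $\{\ell>\epsilon\}$, the outcome $w=0$ alone gives $\mathbb E[h(X)\mid\ell,\mu]\ge(1-\epsilon)^3\ell^2/36$. This is at least $\mu\ell$ for large $T$.

We have $\mathbb EX=\mathbb E[\mu\ell]-\mathbb EV$, and (13) gives $\mathbb EV\ge\mathbb E[\iota\ell]$. Combining these facts,
$$\mathbb EX-\mathbb Eh(X)\le\mathbb E\Big[\Big(\phi\ell-\frac{(1-\epsilon)^3}8\ell^2\Big)\mathbf 1\{\ell\le\epsilon\}\Big]\le g .$$
Thus $\mathbb E(1+X)^\epsilon\le1+\epsilon g$, which proves (14).

**A small fund supports little trade.** Let $H=\sqrt T/\Lambda$. By (14) and Markov's inequality, uniformly in $t$,
$$\mathbb P\{R_t>H\}\le(Be^{gT}/H)^\epsilon=(\Lambda e^{-\epsilon\Lambda})^\epsilon\to0 .$$
Since $d_t\le\bar\mu$, Lemma 9 and (12) give
$$\sum_t\mathbb E\big[x_t^2\,\mathbf 1\{R_t\le H\}\big]\le36e\,(H^2+HT\bar\mu)=o(T).$$
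Hence $\sum_t\mathbb Ex_t=o(T)$. The welfare obtained is $o(\rho T)$, so the loss is at least $(1-o(1))\,T\,\mathbb E\mu$.

It remains to let $\epsilon\to0$. In part 1,
$$\mathbb E\phi^2/\rho^2\to2,\qquad \mathbb E\mu/\rho\to2,\qquad \rho\sqrt{T/\Lambda}\to1/2 .$$
In part 2, $\mu=\rho$ and $\rho\sqrt{T/\Lambda}\to1/\sqrt2$. These limits give the stated constants. ∎

## Appendix F: Upper Bounds in Theorem 8

Both mechanisms mix fixed auctions with weights $\lambda_{k,t}$ that are martingales whatever the bids. Such a mixture is truthful across days, for the following reason.

By Lemma 2, an LSE's conditional expected utility on day $t$ is at most $\sum_k\lambda_{k,t}u_{k,t}$, with equality under a truthful bid. Here $u_{k,t}$ is its truthful utility in auction $k$, which depends only on the instance. By the martingale property, no bidding strategy changes the expectation of this bound.

### Regular forecasts

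Let $\gamma=1/\kappa$, and start with $M=e^{-\gamma B}$. Each day, run the auction with zero charge at weight $\lambda=1-M$. With $L$ the shortfall cost of the unweighted plan, update
$$M'=Me^{\gamma\lambda L}/\mathbb Ee^{\gamma\lambda L}.$$
Then $M$ is a positive martingale, and $M'\le(1-\lambda)e^\lambda\le1$. The expected loss per day is at most $\mathbb EM=e^{-B/\kappa}$.

We defer the utilities $\lambda u_i$ to the last day, so that $\Delta=\lambda(W^*-\zeta)$ before the final settlement. Using $e^a\le1+a+a^2$ on $[0,1]$ and Lemma 3,
$$\gamma^{-1}\ln(M/M')\le\lambda(1+\gamma)\bar L_0-\lambda L\le\lambda(W^*-\zeta).$$
By induction, $R\ge\gamma^{-1}\ln(1/M)\ge\lambda>0$ on every path.

Record the deferred utilities in accounts $A_i$, initially zero, with
$$A_i'=A_i(1-\lambda\zeta/R)+\lambda u_i .$$
The multiplier is nonnegative and has mean one. Thus $A_i\ge0$, and its conditional expected increase is $\lambda u_i$. Since $\sum_iu_i\le W^*$, the inequality $\sum_iA_i\le R$ is preserved.

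Paying out the accounts at the end of day $T$ therefore keeps the generator solvent. After any history and under any strategy, deferral changes an LSE's expected remaining utility only by its current balance, so incentives are unaffected. A truthful LSE's realized utility is zero before day $T$ and nonnegative on day $T$.

### Arbitrary forecasts

If $B<3$, sell nothing. Otherwise, let $K$ be the largest integer with $3\cdot2^K\le B$. For $k=0,\dots,K$, let $\gamma_k=2^{k-K}$, and let auction $k$ have reserve price $\gamma_k/8$.

Maintain numbers $1=M_{-1}\ge M_0\ge\dots\ge M_K>0$, initially $M_k=4^{-k-1}$. Give auction $k$ the weight $\lambda_k=M_{k-1}-M_k$. Let $s_k$, $L_k$ and $\zeta_k$ belong to its unweighted plan, and update
$$S_k=\sum_{j\le k}\gamma_j\lambda_jL_j,\qquad M_k'=M_ke^{S_k}/\mathbb Ee^{S_k}.$$
Each $M_k$ is a martingale. Their order is preserved, because $M_k'/M_{k-1}'\le(1-\lambda_k)e^{\lambda_k}\le1$.

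For solvency, define $\beta_k>0$ by $\sum_{k\ge j}\beta_k=1/\gamma_j$ for every $j$. Put
$$\Phi=\sum_k\beta_k\ln(1/M_k)\ge0 .$$
Initially, $\Phi=(\ln4)\sum_j1/\gamma_j\le B$.

Hoeffding's lemma states that $\ln\mathbb Ee^S\le\mathbb ES+b^2/8$ if $S\in[0,b]$. We apply it with $b=\sum_{j\le k}\gamma_j\lambda_js_j$. Since $\sum_j\lambda_js_j\le1$, Cauchy–Schwarz gives
$$\ln\mathbb Ee^{S_k}\le\mathbb ES_k+\frac18\sum_{j\le k}\gamma_j^2\lambda_js_j .$$
Multiplying by $\beta_k$, summing, and using Lemma 2, we obtain
$$\Phi'-\Phi\le\sum_j\lambda_j(\gamma_js_j/8-\zeta_j)\le\Delta .$$
Hence $R\ge\Phi\ge0$ on every path.

Finally, the expected weights equal their initial values. The expected loss per day is at most
$$\sum_k4^{-k}\gamma_k/8+4^{-K-1}\le2^{-K-1}\le3/B.\qquad∎$$

## Appendix G: Lower Bounds in Theorem 8

Both arguments use one LSE with known penalty $\pi=1$.

### Regular forecasts

Let $w$ be uniform on $[0,1]$, and let $\mathcal E$ be the worst-case loss of the mechanism. Form $n=\lfloor64B\rfloor+1$ consecutive blocks of $m=\lfloor T/n\rfloor$ days. Any remaining days have value zero.

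Fix a history at the start of a block, and a day $t$ in that block. Consider a vector $b$ of values on the block's days before $t$, value $c$ on day $t$, and zero afterwards. Let $\mathcal U(b,c)$ be the expected remaining utility, and let $q_t(b,c)=\mathbb Ex_t$.

Contracts before day $t$ cannot depend on $c$. The envelope formula along the segment from $0$ to $b$ therefore shows that $\mathcal U(b,c)-\mathcal U(0,c)$ does not depend on $c$. Truthfulness then gives
$$\tfrac14q_t(b,\tfrac12)\le\mathcal U(b,\tfrac34)-\mathcal U(b,\tfrac12)=\mathcal U(0,\tfrac34)-\mathcal U(0,\tfrac12)\le\tfrac14q_t(0,\tfrac34).\tag{15}$$

Now draw an instance in which one independently and uniformly chosen day of each block has value $3/4$, and all other days have value zero. On days of value zero the fund cannot increase. Let $p_k$ be the probability that the fund after $k$ blocks is at most $B-k/64$.

Suppose that we replaced all values in block $k+1$ by $1/2$. The loss would still be at most $\mathcal E$. By (3) and Jensen's inequality,
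$$\sum_{t\text{ in block }k+1}\mathbb E\big(q_t(\tfrac12\mathbf 1,\tfrac12)-\tfrac12\big)^2\le2\mathcal E .$$
By (15), the chosen day of the original block therefore has $q_t(0,3/4)\ge1/4$, except with probability at most $\epsilon=32\mathcal E/m$.

When this inequality holds, $x_t\ge1/8$ with conditional probability at least $1/8$. If also $w_t\le1/64$, then (3) gives $\Delta_t\le-1/64$. Hence
$$p_{k+1}\ge(p_k-\epsilon)/512 .$$
Since $p_0=1$, induction gives $p_k\ge512^{-k}-\epsilon$. Solvency requires $p_n=0$. As $n\le65B$, we conclude that
$$\mathcal E\ge\frac{T\,512^{-n}}{64n}\ge Te^{-500B}.$$

### Arbitrary forecasts

Use the market of Appendix E, with $w$ uniform on $\{0,1\}$ and $c=1/2+\mu$. Set
$$m=\lceil10^7B^2\rceil,\qquad n=\lfloor T/m\rfloor,\qquad \rho=B/m .$$
Form $n$ consecutive blocks of $m$ days. Any remaining days have $\mu=0$.

For $j=1,\dots,n+1$, let instance $I_j$ have $\mu=0$ in the first $j-1$ blocks and $\mu=\rho$ in the other blocks. Let $\mathcal U_j$ be the LSE's total expected utility in $I_j$.

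During block $j$ of $I_j$, (11) gives $d_t\le\rho$ and $\mathbb ER_t\le B+m\rho=2B$. We have $x^2\le e^{-R/H}x^2+R/H$. With $H=64B$, Lemma 9 and (12) yield
$$\frac1m\sum_{t\text{ in block }j}\mathbb Ex_t^2\le\frac{36H^2}m+36H\rho+\frac{2B}H\le\frac1{16}.$$
The expected quantity sold in this block is thus at most $m/4$.

An LSE whose true instance is $I_{j+1}$ can bid as in $I_j$. Therefore $\mathcal U_j-\mathcal U_{j+1}\le\rho m/4$, and summing gives
$$\mathcal U_1-\mathcal U_{n+1}\le\rho mn/4 .$$

Finally, take $\mu=\rho/2$ in every block. Let $\mathcal U$ be the expected utility and $Q$ the expected quantity sold over all blocks. Truthfulness gives
$$\mathcal U_1\ge\mathcal U+\rho Q/2,\qquad \mathcal U\ge\mathcal U_{n+1}.$$
Hence $Q\le mn/2$. The loss on this instance is at least
$$\frac\rho2(mn-Q)\ge\frac{\rho T}8\ge\frac{10^{-9}T}B.\qquad∎$$
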